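# A recursive reduction of general-form Tikhonov regularization to standard form, with a cubic-cost solver for separable problems with a gradient penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the matrix $A$ is a Kronecker product of two $N\times N$ factors, Tikhonov regularization in standard form costs $O(N^3)$ operations. With the two-dimensional gradient as regularization matrix $L$, the problem becomes a three-term matrix equation, for which no comparable bound appears to be known. We solve it to relative accuracy $\varepsilon$ in the energy norm in $O(N^3\log(2/\varepsilon))$ operations. The constant is absolute, and the factors and the regularization parameter $\lambda$ are arbitrary. An extra factor $\log^{3/2}N$ covers second differences. It also covers first differences in one direction combined with any penalty in the other. The tool is a recursive preconditioner built from a single standard-form problem. Its condition number is below 9 for every uniquely solvable general-form problem and any number of levels. A variant handles some nonseparable problems, such as periodic super-resolution, at a cost proportional to $\max\{1,\|A\|/(\lambda\|L\|)\}$. We also give a lower bound for deterministic methods that use the same kind of products. All counts refer to exact arithmetic.

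KEY WORDS: Tikhonov regularization, Kronecker products, Multiterm matrix equations, Multilevel preconditioning

## 1 Introduction

We study the cost of computing the Tikhonov solution

$$x_\lambda=\operatorname*{argmin}_{x\in\mathbb R^n}\{\|b-Ax\|^2+\lambda^2\|Lx\|^2\} \tag{1}$$

of a large discrete ill-posed problem. Here $\|\cdot\|$ is the 2-norm, $\lambda>0$ and $L\ne0$. We always assume that $\mathcal N(A)\cap\mathcal N(L)=\{0\}$, so that $x_\lambda$ solves the positive definite system

$$Mx=A^Tb,\qquad M=A^TA+\lambda^2L^TL. \tag{2}$$

For $0<\varepsilon<1$, we call $x$ an *$\varepsilon$-solution* if $\|x-x_\lambda\|_M\le\varepsilon\|x_\lambda\|_M$, where $\|x\|_M^2=x^TMx$.

The general form, $L\neq I$, often gives much better reconstructions than the standard form, $L=I$, but it is harder to compute. One can transform (1) to standard form with the weighted pseudoinverse of $L$ [1], bidiagonalize $A$ and $L$ jointly [2], or project onto ordinary [3] or generalized [4, 5] Krylov subspaces. Bazán, Cunha and Borges [6] combined several of these approaches with a fixed-point rule for $\lambda$. Their principal examples concern $N\times N$ images, with $n=N^2$ and

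$$A=A_1\otimes A_2,\qquad L=\begin{bmatrix}L_1\otimes I\\ I\otimes L_2\end{bmatrix}, \tag{3}$$

where $L_1$ and $L_2$ are difference matrices. They use this structure to make each step cheap, but the number of steps is not controlled. On a $512\times512$ image, their hybrid method for the transformed problem takes between 282 and 572 steps. Their direct projection method takes far fewer, but has no a priori bound on the number required.

In standard form, the singular value decompositions of $A_1$ and $A_2$ solve the problem in $O(N^3)$ operations, however ill-conditioned it is. Regularization matrices that are themselves Kronecker products, or have orthogonal columns, retain such structure [7, 8]. The matrix $L$ in (3) does not. If $x$ lists the rows of $X\in\mathbb R^{N\times N}$, then (2) reads

$$H_1XH_2+\lambda^2(T_1X+XT_2)=R,\qquad H_k=A_k^TA_k,\quad T_k=L_k^TL_k. \tag{4}$$

This equation has three terms, and three quadratic forms cannot in general be diagonalized simultaneously. Whether general multiterm equations can be solved in $O(N^3)$ operations is an open question; see [9, 10]. The available guarantees rely on commuting coefficients, on terms of low rank, or on a good approximation by two terms [10, 11].

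The obvious preconditioners do not remove the difficulty. Take first differences and $\lambda=1$, and let $A_1=A_2$ be the diagonal projector onto the last $N/2$ coordinates. Then $M$ has condition number of order at least $N^2$. This remains true after preconditioning with any matrix $A^TA+\tau I$, and after transformation to standard form. To see it, test with smooth and oscillating images supported in the observed and unobserved regions. Multilevel preconditioners for (1) have also been studied [12–16]. Their convergence estimates typically use smoothing properties of $A$, and need a coarsest space that is rich enough for the given $\lambda$.

In this paper we prove that, for first differences, an $\varepsilon$-solution of (4) costs $O(N^3\log(2/\varepsilon))$ operations, uniformly in $A_1$, $A_2$ and $\lambda$. This is the classical cost of $O(\log(2/\varepsilon))$ products with $A$ when the factors are dense. No link between $A$ and $L$ is assumed, and no term of (4) needs to dominate. For general $L_1$ and $L_2$ with $\dim\mathcal N(L)\le N$, the cost is governed by an *average* condition number of $L$ alone. We know of no earlier bound of order $N^3$ for arbitrary $A_1$ and $A_2$, even up to logarithmic factors.

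The idea is to raise the penalty on the smooth modes step by step until it becomes a multiple of the identity. All the intermediate problems are corrections of the same standard-form problem, and the corrections involve fewer and fewer modes. The recursion therefore needs only principal blocks of one matrix. In the separable case, a suitable approximation of that matrix has blocks that can be applied in $O(N)$ operations per mode.

Several ingredients are classical. Capacitance matrices go back at least to [17]. Polynomial stabilization of a recursion is the principle of algebraic multilevel iteration [18] and of recursive Laplacian solvers [19], and a related W-cycle is used for ill-posed problems in [15]. The closest recent work is that of Dereziński and Sidford [20], who combine chains of regularized sketches with the Woodbury formula. Their bounds involve averaged condition numbers of the system matrix, whereas ours for (4) do not involve the conditioning of $A$ or $M$. The tensor product diagonalization of $L^TL$ is taken from [21], as in [6].

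The remaining sections are arranged as follows. Section 2 constructs and analyses the preconditioner. Section 3 applies it to separable problems. Section 4 treats nonseparable problems and proves a lower bound. Section 5 concludes. We count exact real arithmetic operations, including square roots. As usual, the eigendecomposition of a symmetric $N\times N$ matrix is charged $O(N^3)$ operations.

## 2 REC-L: a recursive preconditioner for general-form problems

In this section $A$ and $L$ have no special structure. The symbol $\preceq$ denotes the semidefinite order. Write

$$L^TL=\|L\|^2\,V\Theta V^T,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_n),\quad 0\le\theta_i\le1,$$

with $V$ orthogonal. A unitary $V$, with conjugate transposes, serves equally well. Choose $\mu\ge1$ and put

$$\tau=\mu^2\lambda^2\|L\|^2,\qquad K=\tau^{-1}V^TA^TAV,\qquad\text{so that}\qquad V^TMV=\tau(K+\mu^{-2}\Theta). \tag{5}$$

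The preconditioner depends on $A$ only through

$$G=g(K),\qquad g(t)=\begin{cases}1-t/2,&0\le t\le1,\\ 1/(2t),&t>1.\end{cases} \tag{6}$$

The function $1/g(t)-1$ equals $t/(2-t)$ on the first interval and $2t-1$ on the second. It lies between $t/2$ and $2t$, and hence

$$\tfrac12K\preceq\widetilde K\preceq2K,\qquad \widetilde K=G^{-1}-I. \tag{7}$$

Thus $G$ is a substitute for $(K+I)^{-1}$, the inverse that occurs in standard-form regularization with parameter $\sqrt\tau$.

Fix a ratio $1<\rho\le4$. For $\ell\ge0$ define

$$\Theta_\ell=\operatorname{diag}\big(\min\{\rho^\ell\theta_i,1\}\big),\qquad D_\ell=(I-\Theta_\ell)^{1/2},\qquad M_\ell=\widetilde K+\Theta_\ell=G^{-1}-D_\ell^2 .$$

By (5) and (7), $M_0$ is positive definite. Moreover,

$$M_\ell\preceq M_{\ell+1}\preceq\rho M_\ell . \tag{8}$$

The diagonal matrix $D_\ell$ vanishes outside the index set

$$\mathcal I_\ell=\{i:\rho^\ell\theta_i\le1\},\qquad n_\ell=|\mathcal I_\ell| .$$

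These sets decrease with $\ell$. Let $G_\ell$ be the principal block of $G$ on $\mathcal I_\ell$, so that $G_0=G$.

Two lemmas are needed. The first passes back and forth between $M_\ell$ and its capacitance matrix, by formulas that preserve the semidefinite order.

**Lemma 2.1.** *The matrix $S_\ell=I-D_\ell GD_\ell$ is positive definite, and*

$$S_\ell^{-1}=I+D_\ell M_\ell^{-1}D_\ell,\qquad M_\ell^{-1}=G+GD_\ell S_\ell^{-1}D_\ell G. \tag{9}$$

**Proof:** Write $D=D_\ell$. From $G^{-1}=M_\ell+D^2$ we obtain

$$M_\ell^{-1}-G=GD^2M_\ell^{-1}=M_\ell^{-1}D^2G.$$

Therefore

$$S_\ell(I+DM_\ell^{-1}D)=I+D(M_\ell^{-1}-G-GD^2M_\ell^{-1})D=I.$$

This proves the first identity and positive definiteness. It follows that

$$GDS_\ell^{-1}DG=GD^2(G+M_\ell^{-1}D^2G)=GD^2M_\ell^{-1}=M_\ell^{-1}-G.\qquad\square$$

The second lemma is the familiar estimate for two steps of Chebyshev iteration.

**Lemma 2.2.** *Let $S$ be positive definite, let $0<a\le1$, and suppose that $aS^{-1}\preceq B\preceq S^{-1}$. Then $Z=4(1+a)^{-2}[(1+a)B-BSB]$ satisfies*

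$$\frac{4a}{(1+a)^2}S^{-1}\preceq Z\preceq S^{-1}.$$

**Proof:** The eigenvalues $t$ of $S^{1/2}BS^{1/2}$ lie in $[a,1]$. Those of $S^{1/2}ZS^{1/2}$ are $4t(1+a-t)/(1+a)^2$. On $[a,1]$ we have $a\le t(1+a-t)\le(1+a)^2/4$. □

Choose a last level $J\ge0$, and set $y_J=1$ and $Z_J=S_J^{-1}$. Whenever $Z_\ell$ has been defined, put

$$F_\ell=G+GD_\ell Z_\ell D_\ell G .$$

For $\ell=J-1,\dots,0$ define

$$a_\ell=\frac1{\rho y_{\ell+1}},\qquad y_\ell=\frac{(1+a_\ell)^2}{4a_\ell},\qquad B_\ell=I+D_\ell F_{\ell+1}D_\ell, \tag{10}$$

$$Z_\ell=\frac4{(1+a_\ell)^2}\big[(1+a_\ell)B_\ell-B_\ell S_\ell B_\ell\big]. \tag{11}$$

The preconditioner is $P=\tau^{-1}VF_0V^T$. Apart from one block of $S_J$, these matrices are never formed.

**REC-L Algorithm:**

1. Choose $\mu$, $\rho$ and $J$. Compute the scalars in (10), and form and factor the block of $S_J$ on $\mathcal I_J$.
2. Apply conjugate gradients to (2), with initial vector zero and preconditioner $P$.
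3. Whenever $Z_\ell v$ is required with $\ell<J$, compute $u=B_\ell v$ and $B_\ell S_\ell u$, and combine them as in (11). Products with $B_\ell$ are evaluated by
$$B_\ell v=v+D_\ell G\,(w+D_{\ell+1}Z_{\ell+1}D_{\ell+1}Gw),\qquad w=D_\ell v. \tag{12}$$

The following theorem is the basis for the rest of the paper.

**Theorem 2.1.** *For every problem (1) with $M$ positive definite, and all $\mu\ge1$, $1<\rho\le4$ and $J\ge0$,*

$$\frac1{2\mu^2y_0}M^{-1}\preceq P\preceq2M^{-1}. \tag{13}$$

*Here $y_0\le J+1$, and also $y_0\le1/(2\sqrt\rho-\rho)$ if $\rho<4$. Consequently REC-L gives an $\varepsilon$-solution after at most $\lceil\mu\sqrt{y_0}\log(2/\varepsilon)\rceil$ steps. A product with $P$ requires:*

- *one product with each of $V$ and $V^T$, and two with $G$;*
- *$5\cdot2^\ell$ products with $G_\ell$ and $O(2^\ell n_\ell)$ further operations, for each $0\le\ell<J$;*
- *$2^J$ solves with the factored matrix of order $n_J$, and $O(n)$ further operations.*

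**Proof:** We show by downward induction that

$$y_\ell^{-1}S_\ell^{-1}\preceq Z_\ell\preceq S_\ell^{-1},\qquad y_\ell^{-1}M_\ell^{-1}\preceq F_\ell\preceq M_\ell^{-1}. \tag{14}$$

Since $y_\ell\ge1$ and $G$ is positive definite, the first pair of inequalities implies the second by (9). The first pair is trivial for $\ell=J$.

Suppose that (14) holds on level $\ell+1$. By (8),

$$a_\ell M_\ell^{-1}\preceq F_{\ell+1}\preceq M_\ell^{-1}.$$

The first identity in (9), together with $a_\ell\le1$, gives $a_\ell S_\ell^{-1}\preceq B_\ell\preceq S_\ell^{-1}$. Lemma 2.2 completes the induction.

By (7) we have

$$\tfrac12(K+\mu^{-2}\Theta)\preceq M_0\preceq2\mu^2(K+\mu^{-2}\Theta).$$

Combining this with (5) and (14) proves (13).

Next, $y_\ell=f(y_{\ell+1})$, where

$$f(y)=\frac{(1+\rho y)^2}{4\rho y}=\frac\rho4y+\frac12+\frac1{4\rho y}.$$

On $[1,\infty)$ the function $f$ is increasing and satisfies $f(y)\le y+1$. For $\rho<4$ it has the fixed point $1/(2\sqrt\rho-\rho)\ge1$. Both bounds on $y_0$ follow. After $k$ steps of conjugate gradients with condition number $\kappa$, the relative error in the $M$-norm is at most $2e^{-2k/\sqrt\kappa}$ [22]. Since $\kappa\le4\mu^2y_0$, this gives the number of steps.

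Finally, $Z_\ell$ is only applied to vectors supported on $\mathcal I_\ell$, and $S_\ell$ and $B_\ell$ preserve this support. In $S_\ell$ and in (12), each product with $G$ acts on a vector supported on $\mathcal I_\ell$. Its result is then multiplied by $D_\ell$ or $D_{\ell+1}$. So $G$ can be replaced by $G_\ell$. One product with $Z_\ell$ therefore uses five products with $G_\ell$ and two with $Z_{\ell+1}$, and the counts follow. □

**Remark 1:** For $\mu=1$ and $\rho=3$, the condition number is at most $4/(2\sqrt3-3)<9$. The proof also works with the exact standard-form function $g(t)=1/(1+t)$, and the factor 4 then disappears. We use (6) because its blocks are cheaper to apply.

**Remark 2:** Since $\|x_\lambda\|_M\le\|b\|$, an $\varepsilon$-solution determines both $\|b-Ax_\lambda\|$ and $\lambda\|Lx_\lambda\|$ to within $\varepsilon\|b\|$. The bounds below therefore apply to each point of the L-curve, and to each step of the fixed-point rule used in [6].

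## 3 Application of REC-L to separable problems

Let $A$ and $L$ be as in (3), with $N\ge2$. We assume that the four factors have $O(N)$ rows, so that (4) can be set up in $O(N^3)$ operations. Throughout this section $\mu=1$.

### 3.1 Products with the blocks of $G$

Compute the eigendecompositions

$$T_1=V_1\operatorname{diag}(t_i)V_1^T,\qquad T_2=V_2\operatorname{diag}(t'_j)V_2^T,$$

$$\tau^{-1}H_1=Q_1\operatorname{diag}(\alpha_i)Q_1^T,\qquad H_2=Q_2\operatorname{diag}(\beta_j)Q_2^T,$$

with all eigenvalues in increasing order. Put $V=V_1\otimes V_2$ and $U_k=Q_k^TV_k$. Apart from a rescaling of the $\alpha_i$, this preparation does not depend on $\lambda$.

Applying an $m\times m$ block of $G$ in the obvious way costs $O(N^2m)$ operations, which is too much for a cubic total. The special form of $g$ reduces this to $O(Nm^2)$.

**Lemma 3.1.** *After this preparation, the principal block of $G$ on $\{1,\dots,m_1\}\times\{1,\dots,m_2\}$ can be applied to a vector in $O(Nm_1m_2)$ operations and $O(N^2)$ storage.*

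**Proof:** By symmetry we may assume that $m_2\le m_1$. Let $u_i\in\mathbb R^{m_1}$ contain the first $m_1$ entries of row $i$ of $U_1$. Let $w_j\in\mathbb R^{m_2}$ contain the first $m_2$ entries of row $j$ of $U_2$. Since

$$K=(U_1\otimes U_2)^T\operatorname{diag}(\alpha_i\beta_j)(U_1\otimes U_2),$$

the block acts on $Y\in\mathbb R^{m_1\times m_2}$ by

$$Y\mapsto\sum_{i=1}^Nu_i\,(u_i^TY)\,\Gamma_i,\qquad \Gamma_i=\sum_{j=1}^Ng(\alpha_i\beta_j)\,w_jw_j^T. \tag{15}$$

Let $j(i)$ be the number of indices $j$ with $\alpha_i\beta_j\le1$. By (6),

$$\Gamma_i=\sum_{j\le j(i)}w_jw_j^T-\frac{\alpha_i}2\sum_{j\le j(i)}\beta_jw_jw_j^T+\frac1{2\alpha_i}\sum_{j>j(i)}\frac{w_jw_j^T}{\beta_j}. \tag{16}$$

The last term is omitted when $j(i)=N$. Otherwise all its denominators are positive.

The number $j(i)$ is nonincreasing in $i$. Hence the first two sums in (16) can be kept as running sums while $i$ decreases, and the third while $i$ increases. Each sum receives at most $N$ rank-one updates, and is multiplied by at most $N$ row vectors $u_i^TY$. This costs $O(Nm_2^2)$ operations. Computing these row vectors and accumulating (15) costs $O(Nm_1m_2)$. □

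### 3.2 Cost in terms of an average condition number

Let $\sigma_1\le\dots\le\sigma_n$ be the square roots of the eigenvalues of $L^TL$. Assume that $\dim\mathcal N(L)\le N$, so that $\sigma_{N+1}>0$. For $p\ge1$ define

$$\chi_p(L)=\frac1n\sum_{i=1}^n\left(\frac{\|L\|}{\max\{\sigma_i,\sigma_{N+1}\}}\right)^p\ge1 . \tag{17}$$

This mean can remain bounded while the condition number of $L$ tends to infinity.

**Theorem 3.1.** *Let $A$ and $L$ have the form (3), with $M$ positive definite and $\dim\mathcal N(L)\le N$. For each fixed $p>1$, an $\varepsilon$-solution can be computed in*

$$O\big(N^3\chi_p(L)\log(2/\varepsilon)\big) \tag{18}$$

*operations. For $p=1$ the count is*

$$O\Big(N^3\chi_1(L)\sqrt{\log(N\chi_1(L))}\,\log(2/\varepsilon)\Big). \tag{19}$$

*The storage is $O(N^2\chi_p(L))$. The constants depend only on $p$.*

**Proof:** We first make the index sets rectangular. Define $\widehat L$ by

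$$\widehat L^T\widehat L=V\operatorname{diag}\big(\max\{t_i,t'_j\}\big)V^T.$$

Then $\widehat L^T\widehat L\preceq L^TL\preceq2\widehat L^T\widehat L$, and so

$$\widehat\chi:=\chi_p(\widehat L)\le2^{p/2}\chi_p(L).$$

Build $P$ for the pair $(A,\widehat L)$ with $\mu=1$ and $\rho=4^{1/p}$. By Theorem 2.1, it preconditions the original matrix $M$ with condition number at most $8y_0$. Every $\mathcal I_\ell$ is now a rectangle as in Lemma 3.1. A product with $G_\ell$ therefore costs $O(Nn_\ell)$ operations.

Number the values $\theta_i$ belonging to $\widehat L$ in increasing order, and put $\bar\theta_i=\max\{\theta_i,\theta_{N+1}\}$. Let $J\ge1$ be the first integer with $\rho^J\theta_{N+1}>1$. Then $n_J\le N$. The last block can be formed with $n_J$ products with $G_J$, and then factored, in $O(N^3)$ operations.

Since $\rho^{p/2}=2$, for $\ell<J$ we have $i\in\mathcal I_\ell$ if and only if $2^\ell\le\bar\theta_i^{-p/2}$. Summing a geometric series for each $i$ gives

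$$\sum_{\ell<J}2^\ell n_\ell\le2\sum_{i=1}^n\bar\theta_i^{-p/2}=2N^2\widehat\chi . \tag{20}$$

The $2^J$ solves on the last level cost $O(2^Jn_J^2)=O(N2^{J-1}n_{J-1})$. Products with $V$, $V^T$, $G$ and $M$ cost $O(N^3)$ each. Hence one conjugate gradient step costs $O(N^3\widehat\chi)$. The recursion stores $O(n_\ell)$ numbers on level $\ell$, so (20) also bounds the storage.

If $p>1$, then $\rho<4$, and $y_0$ is bounded in terms of $p$. This proves (18). If $p=1$, then (20) and $n_{J-1}\ge1$ give $2^{J-1}\le2N^2\widehat\chi$. Thus

$$y_0\le J+1=O\big(\log(N\chi_1(L))\big),$$

which proves (19). □

### 3.3 Difference matrices

Let $\Delta_s\in\mathbb R^{(N-s)\times N}$ be the matrix of differences of order $s$. The rows of $\Delta_1$ and $\Delta_2$ carry the stencils $(1,-1)$ and $(1,-2,1)$. Up to sign, these are the matrices used in [6]. We can now prove the main result.

**Theorem 3.2.** *Let $A$ and $L$ have the form (3). Let $A_1$, $A_2$ and $\lambda>0$ be arbitrary, subject to $M$ being positive definite. An $\varepsilon$-solution of (2) can be computed in:*

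*(i) $O(N^3\log(2/\varepsilon))$ operations and $O(N^2)$ storage, if $L_1=L_2=\Delta_1$;*

*(ii) $O(N^3\log^{3/2}N\,\log(2/\varepsilon))$ operations, if $L_1=L_2=\Delta_2$;*

*(iii) $O(N^3\log^{3/2}N\,\log(2/\varepsilon))$ operations, if $L_2=\Delta_1$ and $L_1$ is arbitrary.*

*All constants are absolute.*

**Proof:** We may assume that $N\ge25$, since smaller systems can be solved directly.

Let $L_1=L_2=\Delta_s$ with $s\le2$. The matrix $\Delta_s$ arises by deleting $s$ rows from a circulant matrix, whose singular values are

$$|2\sin(\pi k/N)|^s\ge(4|k|/N)^s,\qquad -N/2<k\le N/2. \tag{21}$$

The $i$-th smallest value of $|k|$ is at least $(i-1)/2$. By interlacing, $\|L\|^2\le2\cdot4^s$ and

$$t_j\ge\Big(\frac{2(j-s-1)}N\Big)^{2s}\ge\Big(\frac jN\Big)^{2s}\qquad\text{for } j\ge2s+2. \tag{22}$$

The eigenvalues of $L^TL$ are the sums $t_i+t_j$. Exactly $2j-1$ index pairs have maximum $j$, and at most 25 pairs have maximum below $2s+2$. In particular, $\sigma_{N+1}\ge N^{-s}$. It follows that

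$$\chi_p(L)=O\Big(N^{-2}\sum_{j=1}^Nj\,(N/j)^{sp}\Big).$$

For $s=1$ and $p=3/2$ this is $O(1)$, and (18) gives (i). For $s=2$ and $p=1$ it is $O(\log N)$, and (19) gives (ii).

For (iii), put $E=I+T_1/4$. Since $0\preceq T_2\preceq4I$,

$$L^TL\preceq T_1\otimes I+E\otimes T_2\preceq2L^TL.$$

At the price of a factor 2 in the condition number, it suffices to precondition the problem whose penalty is the middle matrix. The substitution $X=E^{-1/2}X'$ brings that problem to the form (3), with factors

$$A_1'=A_1E^{-1/2},\qquad A_2'=A_2,\qquad L_1'=L_1E^{-1/2},\qquad L_2'=\Delta_1.$$

Here $\|L_1'\|\le2$, so the new regularization matrix satisfies $\|L'\|^2\le8$. Its ordered singular values are at least those of $I\otimes\Delta_1$. These are

$$2\sin\frac{\pi j}{2N}\ge\frac{2j}N,\qquad j=0,\dots,N-1,$$

each repeated $N$ times. Hence $\sigma_{N+1}(L')\ge2/N$, and

$$\chi_1(L')\le\sqrt2\Big(1+\sum_{j=1}^{N-1}\frac1j\Big)=O(\log N).$$

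The preconditioner from the proof of Theorem 3.1 now gives (iii). Each change of variables adds only $O(N^3)$ operations. □

**Remark 3:** The right-hand side plays no role in these proofs. They apply to every nonsingular equation (4) with positive semidefinite coefficients and the stated $T_1$, $T_2$. In case (iii), three of the four coefficient matrices are unrestricted. In particular, the two directions may have different regularization parameters, with any ratio.

## 4 Nonseparable problems: REC-L with Galerkin blocks

Suppose now that no fast standard-form solver is available, but that a bound $\eta\ge\|A\|$ is known. Take

$$\mu=\max\{1,\ \eta/(\lambda\|L\|)\}. \tag{23}$$

Then $\|K\|\le1$, and (6) gives

$$G_\ell=I-\frac1{2\tau}V_{\mathcal I_\ell}^TA^TA\,V_{\mathcal I_\ell}, \tag{24}$$

where $V_{\mathcal I_\ell}$ consists of the columns of $V$ indexed by $\mathcal I_\ell$. So REC-L needs only Galerkin restrictions of $A^TA$ to smooth modes. For $\rho=3$ it takes $O(\mu\log(2/\varepsilon))$ steps. This is also the classical bound for conjugate gradients on the standard-form problem with parameter $\lambda\|L\|$.

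### 4.1 Sums of Kronecker products and super-resolution

In super-resolution, $A$ is a stack of $q$ blocks, each of which blurs, translates and subsamples the image [6, Section 5.2]. Part (i) of the next theorem includes stacks of separable blocks. Part (ii) allows nonseparable blurs and arbitrary sampling patterns.

**Theorem 4.1.** *Let $n=N^2$ and $s\in\{1,2\}$. Let $M$ be positive definite, and let $\mu$ be given by (23).*

*(i) Suppose that $A^Tb$ is given, that $A^TA$ is given as a sum of $q$ Kronecker products of $N\times N$ matrices, and that $L$ is as in (3) with $L_1=L_2=\Delta_s$. Then an $\varepsilon$-solution costs $O(\mu qN^3\log(2/\varepsilon))$ operations.*

*(ii) Suppose that $A$ has the $q$ row blocks $W_kC_k$, where $C_k$ is a periodic two-dimensional convolution and $W_k$ is diagonal. Let $L$ be as in (3), with periodic differences of order $s$. For $s=1$, an $\varepsilon$-solution costs $O(\mu qn\log n\,\log(2/\varepsilon))$ operations. For $s=2$, the bound has an extra factor $\log^{3/2}n$.*

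*All constants are absolute.*

**Proof:** Put $m_\ell=N\rho^{-\ell/(2s)}$, and let $J$ be the first index with $m_J<1$. Then $m_J\ge1/2$. In (i), take $V=V_1\otimes V_2$. In (ii), let $V$ be the unitary two-dimensional Fourier matrix. By (22) and (21), respectively, $\mathcal I_\ell$ lies in a square of side $O(m_\ell)$ for every $\ell\le J$. In particular, $n_J=O(1)$.

In case (i), transform all factors to the bases $V_1$ and $V_2$, in $O(qN^3)$ operations. By (24), a product with $G_\ell$ then costs $O(qm_\ell^3)$. Take $\rho=3$. Since $3^{3/4}>2$, we have $\sum_{\ell\le J}2^\ell m_\ell^3=O(N^3)$. Theorem 2.1 gives the claim.

In case (ii), $V^*C_kV$ is diagonal. The entries of $V^*W_k^2V$ depend only on the difference of the two frequencies. All these numbers are obtained from $O(q)$ Fourier transforms. Restricted to a square of frequencies, $V^*W_k^2V$ is a two-level Toeplitz matrix. By circulant embedding, a product with $G_\ell$ therefore costs $O(qm_\ell^2\log n)$. Furthermore,

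$$\sum_{\ell\le J}2^\ell m_\ell^2=n\sum_{\ell\le J}(2\rho^{-1/s})^\ell .$$

For $s=1$, take $\rho=3$. The sum is then at most $3n$, and $y_0<3$. For $s=2$, take $\rho=4$. The sum is then $(J+1)n$, and $y_0\le J+1=O(\log n)$. Theorem 2.1 gives both claims. □

### 4.2 A lower bound on each level

One may ask whether level $\ell$ really has to be visited $2^\ell$ times. Let $\rho=4$, and fix $L$, $\lambda$ and $\mu\ge1$. Consider deterministic methods that know these data and the vector $A^Tb$, and otherwise learn about $A$ only through products with $G_0,G_1,\dots$. All other computations are free. The proof below uses Nemirovsky's resisting oracle [23] on a single band of modes.

**Theorem 4.2.** *Let $\ell\ge2$. Suppose that such a method returns an $\varepsilon$-solution for every $b$ and every $A$ with $\|A\|\le\mu\lambda\|L\|$ and $M$ positive definite. If it always uses at most $k$ products with $G_0,\dots,G_\ell$ in total, then*

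$$2k+2\ge\min\Big\{n_\ell-n_{\ell+1},\ \tfrac18\mu2^\ell\log(1/\varepsilon)\Big\}. \tag{25}$$

*This holds however many products are made on the other levels.*

**Proof:** Put $\mathcal J=\mathcal I_\ell\setminus\mathcal I_{\ell+1}$ and $d=|\mathcal J|$. We may assume that $d\ge2k+3$. Let

$$r=\mu2^\ell\ge4,\qquad z=\frac{r-2}{r+2},\qquad \Sigma=(z^{|i-j|})_{i,j=1}^d .$$

The matrix $(1-z^2)\Sigma^{-1}$ is tridiagonal. Its off-diagonal entries are $-z$, and its diagonal is $1,1+z^2,\dots,1+z^2,1$. By Gershgorin's theorem, the spectrum of $\Omega_0=r\Sigma^{-1}$ lies in $[2,r^2/2]$.

For an orthogonal matrix $Q$ with $Qe_1=e_1$, put $\Omega=Q\Omega_0Q^T$. Let $K$ be block diagonal, equal to the identity outside $\mathcal J$ and to

$$\mu^{-2}\Theta_{\mathcal J}^{1/2}(\Omega-I)\Theta_{\mathcal J}^{1/2}$$

on $\mathcal J$. Since $0<\theta_i\le4^{-\ell}$ on $\mathcal J$, we have $0\prec K\preceq I$. Hence $A=(\tau VKV^T)^{1/2}$ is admissible and invertible, and $G=I-K/2$. Choose $b$ so that $V^TA^Tb$ equals $\tau\mu^{-2}\Theta_{\mathcal J}^{1/2}e_1$ on $\mathcal J$ and vanishes elsewhere. This vector does not depend on $Q$.

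In the variable $u=\Theta_{\mathcal J}^{1/2}(V^Tx)_{\mathcal J}$, the nontrivial part of (2) is $\Omega u=e_1$. An $\varepsilon$-solution of (2) gives an approximation $\widehat u$ with relative error at most $\varepsilon$ in the $\Omega$-norm. For $j>\ell$, the block $G_j$ does not depend on $\Omega$. For $j\le\ell$, a product with $G_j$ can be answered with one product with $\Omega$.

We choose the columns $v_1=e_1,v_2,\dots$ of $Q$ while the method runs. When the $j$-th product with $\Omega$ is requested, the columns $v_1,\dots,v_{2j-1}$ are already fixed. Choose $v_{2j}$ so that the queried vector lies in the span of $v_1,\dots,v_{2j}$. Then choose any further orthonormal vector $v_{2j+1}$. Because $\Omega_0$ is tridiagonal, the answer depends only on these columns. After at most $k$ products, we can complete $Q$ so that $\widehat u$ lies in the span of $v_1,\dots,v_{2k+2}$.

The exact solution is $u=r^{-1}Q\Sigma e_1$, and $\|u\|_\Omega^2=1/r$. Entry $2k+3$ of $w=Q^T(u-\widehat u)$ equals $z^{2k+2}/r$. The diagonal entries of $\Omega_0^{-1}$ are $1/r$, so the Cauchy–Schwarz inequality gives

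$$w_{2k+3}^2\le r^{-1}\|u-\widehat u\|_\Omega^2 .$$

Therefore $z^{2k+2}\le\varepsilon$. Since $\log(1/z)\le4/(r-2)\le8/r$, inequality (25) follows. □

**Remark 4:** For $\ell<J$, REC-L with $\rho=4$ uses $O(\mu2^\ell\sqrt{J+1}\log(2/\varepsilon))$ products with $G_0,\dots,G_\ell$. Let $\varepsilon\le1/2$. On all levels $\ell\ge2$ where the second term in (25) is the smaller one, this count is optimal up to a factor $O(\sqrt{J+1})$ and the additive constant in (25).

**Remark 5:** For the two-dimensional gradient, take $\mu=1$, $\varepsilon=1/2$ and $2^\ell\approx N^{2/3}$. Then $n_\ell-n_{\ell+1}$ is of order $N^24^{-\ell}\approx N^{2/3}$. So a deterministic method that uses only $A^Tb$ and full products with $A^TA$ needs at least a constant times $N^{2/3}$ of them in the worst case, whatever it does with $L$. For fixed $\lambda$, this includes conjugate gradients after transformation to standard form, and projection onto $\mathcal K_k(A^TA,A^Tb)$. The matrices used in the proof need not be separable.

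## 5 Conclusions

General-form Tikhonov regularization can be reduced to products with nested blocks of one approximate standard-form inverse, with a condition number independent of $A$, $L$ and $\lambda$. For any separable operator and the gradient penalty, this gives an $\varepsilon$-solution in $O(N^3\log(2/\varepsilon))$ operations. Apart from the accuracy factor, this matches the cost of the standard form. Second differences, and first differences paired with an arbitrary penalty in the other direction, cost an additional factor $\log^{3/2}N$. For the nonseparable operators of Section 4, the cost still grows with $\|A\|/(\lambda\|L\|)$.

These results do not give cubic cost for all three-term equations, because $\chi_p(L)$ can be large. The constants have not been optimized, and no numerical experiments or rounding error analysis are reported here.
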